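\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Solve}{\textsc{Solve}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\title{On the Complexity of $p$-Order Cone Feasibility:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanco, Magron and Mart\'inez-Ant\'on showed that the feasibility of $m$ linear
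inequalities over the $p$-order cone in $\R^{n+1}$, with $p=r/s$, can be decided in
$\min\{[r(m+n)]^{O(n)},\,m(rn)^{O(n^2)}\}$ arithmetic operations. We give a short
proof that uses no bound on the size of solutions, no minimax theorem and no
quantifier elimination. It rests on one observation: on an affine section of the
cone that misses the origin, the Fritz John conditions characterize the point of
least norm exactly. Seidel's incremental algorithm therefore reduces the problem to
small polynomial systems, and each of these is settled by the signatures of two
symmetric matrices. The argument yields the sharper bound $m(r\min\{m,n\})^{O(n)}$,
over integers of $\tau r^{O(n)}$ bits, where $\tau$ is the input bit size.
\end{abstract}

\noindent\textbf{Keywords:} $p$-order cone, computational complexity, least-norm
point, Hermite's quadratic form.

\section{Introduction}

Constraints on $\ell_p$-norms appear in location, classification and robust
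optimization models. In conic form they are expressed through the \emph{$p$-order cone}
\[
\K_p^n=\{(x,z)\in\R^n\times\R:\ \|x\|_p\le z\},
\]
which for $p=2$ is the second order cone. We take $p=r/s$ with coprime integers
$r>s\ge1$. The question is how many operations are needed to decide, exactly, whether
$m$ linear inequalities with $\tau$-bit integer coefficients have a solution in $\K_p^n$.

Porkolab and Khachiyan \cite{PK} studied this question for the semidefinite cone.
Blanco, Magron and Mart\'inez-Ant\'on \cite{BMM} adapted their method to $\K_p^n$.
Their main result, \cite[Theorem~4.6]{BMM}, is that the problem can be decided with
\begin{equation}\label{eq:target}
\begin{gathered}
\min\{[r(m+n)]^{O(n)},\ m(rn)^{O(n^2)}\}\quad\text{arithmetic operations}\\
\text{on numbers of}\quad \tau\min\{[r(m+n)]^{O(n)},\ (rn)^{O(n^2)}\}\quad\text{bits.}
\end{gathered}
\end{equation}
Their proof, the only one we know, has three stages. First, the minimax theorem and
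Renegar's estimates for formulas with alternating quantifiers \cite{Ren} bound the
size of some solution. Next, the cone is truncated at that size, and feasibility is
replaced by minimizing the largest constraint violation, the discrepancy. Finally,
Clarkson's algorithm \cite{Cla} solves this problem, with each violation test passed
to Renegar's decision procedure for the first-order theory of the reals.

We prove \eqref{eq:target} without the first two stages, and with a three-line
recursion in place of the third. A nonempty closed convex set has a unique point of
least norm even if it is unbounded, so nothing has to be truncated. The recursion
only asks about least-norm points of affine sections of the cone. Such a section may
miss the interior of the cone, and then Lagrange multipliers need not exist. But in
that case it lies on a ray, so it either contains the origin or is a single point. As
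a result, optimality always has a certificate (Lemma~\ref{lem:john}), and each test
becomes one polynomial system in $O(n)$ unknowns, which we decide by linear algebra.
The only results quoted are textbook ones, chiefly the theorems of Helly and Hermite.
Table~\ref{tab} lists the bounds obtained.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ll|ll}
\hline
$p$ & \multicolumn{2}{c|}{Bound in \cite{BMM}} & \multicolumn{2}{c}{Bound proved here}\\
\hline\hline
$r/s$ & Thm.~4.6 & $\min\{[r(m+n)]^{O(n)},m(rn)^{O(n^2)}\}$
      & Thm.~\ref{th:det} & $m(rk)^{O(n)}$\\
$r$ even & Thm.~4.5 & $m(rk)^{O(n)}$ & Thm.~\ref{th:det} & $m(rk)^{O(n)}$\\
$\frac r{r-1}$, $r$ even & Cor.~4.7 & $m(rk)^{O(\min\{m,n^2\})}$
      & Cor.~\ref{cor:dual} & $(m+n)(rk)^{O(k)}$\\
$2$ & Thm.~4.3 & $mk^{O(k)}$ & Cor.~\ref{cor:dual} & $(m+n)(2k)^{O(k)}$\\
\hline
\end{tabular}
\caption{Numbers of arithmetic operations, with $k=\min\{m,n\}$. Our bounds include
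the cost of reading the input; see Remark~\ref{rem:read} for the last two rows.}
\label{tab}
\end{table}

The ingredients are known, and our contribution is to connect them through
Lemma~\ref{lem:john}. The recursion is Seidel's \cite{Sei}, in the form given by
Welzl \cite{Wel}. Its link with Helly's theorem is studied by Amenta \cite{Ame}.
Algorithms for convex programs with few variables and many linear constraints go back
to Dyer \cite{Dye} and to Adler and Shamir \cite{AS}. The optimality conditions are
those of John \cite{Joh}. Lemma~\ref{lem:decide} is a known case of the existential
theory of the reals \cite{Ren,BPR}, which we prove by a bare form of the critical
point method. The perturbation by high even powers used there appears in
\cite{BPR,HJ}, and recently, together with explicit size bounds, in \cite{Mei}. The
derandomization in Section~\ref{sec:det} is Chan's \cite{Cha}, which builds on
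\cite{Cla,CM}.

Section~\ref{sec:prelim} fixes the notation and treats small polynomial systems.
Section~\ref{sec:least} deals with least-norm points. Section~\ref{sec:main} proves
\eqref{eq:target} in the sense in which it is proved in \cite{BMM}, where the bound
linear in $m$ holds in expectation. Section~\ref{sec:det} removes the randomness, and
Section~\ref{sec:dual} covers the remaining rows of the table.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation for complexity estimates.}
An arithmetic operation is an addition, subtraction, multiplication, exact division
or comparison of integers. All implied constants are absolute, and operation counts
do not depend on $\tau$. Bounds on bit sizes refer to numbers computed from the
coefficients, and not to the indices used to address and count constraints. We assume
$n\ge2$ and write $\|\cdot\|$ for the Euclidean norm.

\begin{definition}[$p$-order feasibility problem]
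Given $F\in\Z^{m\times n}$ and $G,H\in\Z^m$ with entries of bit size at most $\tau$,
decide whether the following system has a real solution:
\begin{equation}\label{eq:F}\tag{${\bf F}_p$}
Fx+Gz\le H,\qquad (x,z)\in\K_p^n .
\end{equation}
\end{definition}

Put $d=n+1$, $u=(x,z)$ and $\K=\K_p^n$. We write the linear constraints as
$\ip{a_i}{u}\le h_i$ for $i\in M=\{1,\dots,m\}$. Two facts about $\K$ are needed.
They are H\"older's inequality and its equality case.
\begin{itemize}
\item[(K1)] The dual cone $\K^*=\{v:\ip vu\ge0\ \text{for all } u\in\K\}$ is $\K_q^n$,
where $q=r/(r-s)$.
\item[(K2)] If $0\ne v\in\K^*$, then $\{u\in\K:\ip vu=0\}$ lies on a ray from the origin.
\end{itemize}
We also use Helly's theorem: if finitely many convex sets in $\R^d$ have no common
point, then some subfamily of at most $d+1$ of them has none.

In the next statement, the first assertion holds because polynomials with pairwise
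coprime leading monomials form a Gr\"obner basis. The second is the multivariate form
of Hermite's theorem; see \cite{PRS} or \cite[Chapter~2, \S5]{CLO}.

\begin{proposition}[Hermite]\label{prop:hermite}
For $j=1,\dots,\nu$, let $P_j\in\R[w_1,\dots,w_\nu]$ be $w_j^e$ plus terms of total
degree less than $e$. Then the monomials $w^\alpha$ with all $\alpha_j<e$ form a basis
of $\R[w]/(P_1,\dots,P_\nu)$. For $g\in\R[w]$, let $\Tr(g)$ be the trace of
multiplication by $g$ on this space, and let $\sig(g)$ be the number of positive minus
the number of negative eigenvalues of the matrix
$(\Tr(gw^{\alpha+\beta}))_{\alpha,\beta}$. Then
\[
\sig(g)=\sum_\xi\sign g(\xi),
\]
where $\xi$ runs over the distinct real common zeros of $P_1,\dots,P_\nu$.
\end{proposition}

The following lemma is the only real algebra that we need. A reader who accepts
Renegar's decision procedure, as \cite{BMM} does, can apply it to the polynomial $Q$
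below and skip the rest of the proof.

\begin{lemma}\label{lem:decide}
Consider at most $N$ conditions of the form $f=0$, $f\ge0$ or $f>0$ in $N$ real
unknowns. Suppose that each polynomial $f$ has degree at most $\Delta$, where
$\Delta\ge2$, and integer coefficients of bit size at most $\tau$. Then solvability can
be decided in $\Delta^{O(N)}$ operations over $\tau\Delta^{O(N)}$-bit numbers.
\end{lemma}

\begin{proof}
Replace $f\ge0$ by $f-t^2=0$ and $f>0$ by $t^2f-1=0$, with a new unknown $t$ each time.
The sum of the squares of all the equations is a polynomial $Q\ge0$ in $\nu=2N$
variables (some possibly unused), of degree less than $D=2\Delta+6$. We must decide
whether $Q$ has a real zero. Put
\[
\Phi(w)=w_1^D+\dots+w_\nu^D+D\kappa\,Q(w),
\]
and take first $\sigma$ sufficiently large, and then $\kappa$ sufficiently large in
terms of $\sigma$. If $Q$ has a real zero, evaluating there gives $\min\Phi\le\sigma$.
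If not, $Q$ has a positive minimum on the compact set $\{\sum_jw_j^D\le\sigma\}$, so
$\min\Phi>\sigma$. The minimum of $\Phi$ is attained at a real solution of the critical
equations $w_j^{D-1}+\kappa\,\partial_jQ=0$, to which Proposition~\ref{prop:hermite}
applies with $e=D-1$. Hence
\[
Q\text{ has a real zero}\iff
\sig(1)+\sig(\sigma-\Phi)=\sum_\xi\bigl(1+\sign(\sigma-\Phi(\xi))\bigr)>0 .
\]
To evaluate the two signatures, keep $\sigma$ and $\kappa$ as symbols and compute the
characteristic polynomials of the two matrices. Their coefficients lie in
$\Z[\sigma,\kappa]$. In our range of parameters each nonzero coefficient has the sign
of its leading term, with powers of $\kappa$ compared first. All eigenvalues are real,
so these signs give the signatures by Descartes' rule.

It remains to count. The entry $\Tr(gw^{\alpha+\beta})$ is the sum, over the basis
monomials $w^\gamma$, of the $w^\gamma$-coordinate of $gw^{\alpha+\beta+\gamma}$. So it
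suffices to express in the basis all monomials of degree at most $\ell=4\nu D$, of
which there are $\binom{\ell+\nu}{\nu}=D^{O(\nu)}$. We do this in order of increasing
degree, by the rule $w_j^{D-1}\to-\kappa\,\partial_jQ$. The rule lowers the degree in
$w$, and multiplies the sum of the absolute values of the coefficients by at most
$2^{2\tau}D^{O(\nu)}$. Thus the matrices have order at most $D^\nu$, and their entries
have degree at most $\ell+1$ and coefficients of $\tau D^{O(\nu)}$ bits. Newton's
identities give the characteristic polynomials from the traces of the matrix powers,
in $D^{O(\nu)}$ operations over $\tau D^{O(\nu)}$-bit numbers.
\end{proof}

\section{Characterizing Least-Norm Points}\label{sec:least}

For $I,E\subseteq M$ define
\[
L_E=\{u:\ip{a_i}{u}=h_i,\ i\in E\},\qquad
C(I,E)=\{u\in\K\cap L_E:\ip{a_i}{u}\le h_i,\ i\in I\}.
\]
The feasible set of \eqref{eq:F} is $C(M,\emptyset)$. When the closed convex set
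$C(I,E)$ is nonempty, $u(I,E)$ denotes its unique point of least norm. We abbreviate
$u_E=u(\emptyset,E)$. These points are never computed: $u_E$ is represented by the
set $E$.

\begin{lemma}\label{lem:john}
Suppose that $0\notin L_E$, and let $u\in\K\cap L_E$. Then $u=u_E$ if and only if
there are $v\in\K^*$, $\mu\ge0$ and $\lambda\in\R^E$ such that
\begin{equation}\label{eq:john}
\mu u-v=\sum_{i\in E}\lambda_ia_i,\qquad \ip vu=0,\qquad \mu+\|v\|^2>0 .
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{eq:john}. Every $y\in\K\cap L_E$ satisfies
$\mu\ip{u}{y-u}=\ip vy\ge0$. If $\mu>0$, this gives $\|y\|\ge\|u\|$. If $\mu=0$, then
$v\neq0$ and $\ip vy=0$, so $\K\cap L_E$ lies on a ray by (K2). An affine space that
misses the origin meets such a ray at most once, so $\K\cap L_E=\{u\}$. In both cases
$u=u_E$.

Conversely, let $u=u_E$. Let $c$ be the point of $L_E$ nearest to the origin; it lies
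in the span of the $a_i$, $i\in E$. If $u=c$, take $\mu=1$ and $v=0$. Otherwise
$U=\{y\in L_E:\|y\|<\|u\|\}$ is an open ball of $L_E$ with center $c$, it has $u$ on
its boundary, and it misses $\K$. Separating $U$ from the cone $\K$ gives
$0\ne v\in\K^*$ with $\ip v\cdot\le0$ on $\overline U$. As $u\in\K\cap\overline U$, we
get $\ip vu=0$, and $u$ maximizes $\ip v\cdot$ on $\overline U$. The component of $v$
parallel to $L_E$ is therefore $\mu(u-c)$ for some $\mu\ge0$. So $\mu u-v$ lies in the
span of the $a_i$, $i\in E$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $|E|\le d+1$ and $i\in M$. In $r^{O(n)}$ operations over $\tau r^{O(n)}$-bit numbers
one can decide whether $\K\cap L_E$ is nonempty and, if it is, whether $u_E$ violates
constraint $i$.
\end{lemma}

\begin{proof}
A point $(x,z)$ lies in $\K$ if and only if there are $w_0,\dots,w_n\ge0$ with
\[
z=w_0^s,\qquad x_j^2=w_j^{2s}\quad(1\le j\le n),\qquad w_1^r+\dots+w_n^r\le w_0^r .
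\]
By (K1), replacing $s$ with $r-s$ describes $\K^*$. The first question asks whether
$u\in\K\cap L_E$ is solvable. For the second, if $0\in L_E$ then $u_E=0$ and we inspect
the sign of $h_i$. Otherwise, by Lemma~\ref{lem:john}, we ask whether
$u\in\K\cap L_E$, $v\in\K^*$, $\mu\ge0$, \eqref{eq:john} and $\ip{a_i}{u}>h_i$ have a
common solution. Both systems have $O(n)$ unknowns and $O(n)$ conditions of degree at
most $2r$, so Lemma~\ref{lem:decide} applies.
\end{proof}

The last lemma of this section collects the two standard facts behind Seidel's
algorithm.

\begin{lemma}\label{lem:convex}
Let $I,E\subseteq M$.
\begin{enumerate}
\item[(a)] Suppose that $i\in I$ and that $u(I\setminus\{i\},E)$ exists and violates
constraint $i$. Then $C(I,E)$ and $C(I\setminus\{i\},E\cup\{i\})$ are both empty or
have the same least-norm point.
\item[(b)] There is $J\subseteq I$ with $|J|\le d+1$ such that, for every
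$S\subseteq I$, if $u(S,E)$ exists and violates a constraint in $I$, then it violates
one in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The second set is contained in the first. If $y\in C(I,E)$, then
$\|u(I\setminus\{i\},E)\|\le\|y\|$, and the segment joining these two points meets the
hyperplane $\ip{a_i}{\cdot}=h_i$. It does so at a point of the second set with norm at
most $\|y\|$.

(b) We may assume $I\ne\emptyset$. Let $\rho=\|u(I,E)\|$, with $\rho=\infty$ if
$C(I,E)=\emptyset$. The convex sets $\{y\in C(\{i\},E):\|y\|<\rho\}$, $i\in I$, have
no common point. By Helly's theorem, neither do those indexed by some $J$ with
$|J|\le d+1$. If $u(S,E)$ satisfies the constraints in $J$, then
$\|u(S,E)\|\ge\rho$. Hence $u(I,E)$ exists. It lies in $C(S,E)$, so it equals $u(S,E)$
by uniqueness, and $u(S,E)$ satisfies all constraints in $I$.
\end{proof}

\section{Bounding the Complexity of the Feasibility Problem}

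\subsection{Complexity bounds for general $p$}\label{sec:main}

\begin{theorem}\label{th:main}
There is a randomized algorithm that always decides \eqref{eq:F} correctly and works
over $\tau r^{O(n)}$-bit numbers. It uses $(rm)^{O(n)}$ operations whatever its random
choices, and $m(rn)^{O(n)}$ operations in expectation.
\end{theorem}

\begin{proof}
Run $\Solve(M,\emptyset)$, where $\Solve(I,E)$ is the following procedure.
\begin{enumerate}
\item If $\K\cap L_E=\emptyset$, halt the whole computation and report ``infeasible''.
Otherwise, if $I=\emptyset$, return $E$.
\item Choose $i\in I$ uniformly at random, and let $B=\Solve(I\setminus\{i\},E)$.
\item If $u_B$ satisfies constraint $i$, return $B$. Otherwise return
$\Solve(I\setminus\{i\},E\cup\{i\})$.
\end{enumerate}
By Lemma~\ref{lem:convex}(a) and induction on $|I|$, the procedure reports
``infeasible'' if $C(I,E)=\emptyset$, and otherwise returns a set $B$ with
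$u_B=u(I,E)$. So \eqref{eq:F} is feasible exactly when the first call returns.

An equation added in step 3 fails at the point $u_B\in L_E$, so it lowers the dimension
of $L_E$. Hence $|E|\le d+1$ throughout, and a call with $|E|=d+1$ halts in step 1. By
Lemma~\ref{lem:test}, each call costs $r^{O(n)}$ operations over $\tau r^{O(n)}$-bit
numbers, apart from its subcalls.

Consider a call with $|I|=j$ and $|E|=d+1-l$. If it makes a subcall in step 3, then $i$
is the only constraint in $I$ violated by $u(I\setminus\{i\},E)$. So $i$ belongs to the
set $J$ of Lemma~\ref{lem:convex}(b), which has probability at most $(d+1)/j$. Let
$W(j,l)$ and $X(j,l)$ be the largest possible number and the largest expected number of
calls that such a call generates, itself included. Both equal $1$ if $j=0$ or $l=0$,
and otherwise
\begin{align*}
W(j,l)&\le1+W(j-1,l)+W(j-1,l-1),\\
X(j,l)&\le1+X(j-1,l)+\tfrac{d+1}{j}\,X(j-1,l-1).
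\end{align*}
Induction on $j$ gives $W(j,l)\le(2j+1)^l$ and $X(j,l)\le(j+1)(d+2)^l$. Take $j=m$ and
$l=d+1=n+2$.
\end{proof}

This proves \eqref{eq:target}. The first term of the minimum holds in the worst case,
and the second holds in expectation, as in \cite{BMM}, with $n^2$ improved to $n$.

\subsection{Deterministic complexity bounds}\label{sec:det}

The statement of \cite[Theorem~4.6]{BMM} does not mention randomness, so we show that
it also holds deterministically. The argument follows Chan's for linear programming
\cite{Cha}. Put $\varepsilon=1/(2d+4)^2$, and fix an integer $b=O(d^6)$ with
$1+\varepsilon^{-1}(d+1)\ln(2b+1)\le\varepsilon b$.

\begin{lemma}\label{lem:net}
Let $I\subseteq M$ with $|I|\ge b/\varepsilon$. In $|I|\,d^{O(d)}$ operations over
$\tau d^{O(1)}$-bit numbers one can find $S\subseteq I$ with $|S|\le2\varepsilon|I|$
such that every point satisfying the constraints in $S$ violates at most
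$\varepsilon|I|$ constraints in $I$.
\end{lemma}

\begin{proof}
Split $I$ into blocks of size $b$, and put the fewer than $b\le\varepsilon|I|$ leftover
indices in $S$. Fix a block $A$, and let $V\subseteq A$ be the set of its constraints
violated by some point $u$. The polyhedron
\[
\{(y,t)\in\R^{d+1}:\ \ip{a_i}{y}-h_it\ge1\ \ (i\in V),\quad
\ip{a_i}{y}-h_it\le0\ \ (i\in A\setminus V)\}
\]
contains a large multiple of $(u,1)$, and each of its points determines $V$. A minimal
face of it is the solution set of at most $d+1$ of the $2b$ equations
$\ip{a_i}{y}-h_it=c$ with $i\in A$ and $c\in\{0,1\}$. Find one solution of each solvable
subsystem of at most $d+1$ of these equations, and record
$\{i\in A:\ip{a_i}{y}>h_it\}$. This lists at most $(2b+1)^{d+1}$ subsets of $A$, among
them every possible $V$.

Keep the listed sets with more than $\varepsilon b$ elements. By averaging, some index
lies in at least a fraction $\varepsilon$ of them. Add it to $S$, discard the sets that
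contain it, and repeat. By the choice of $b$, no set remains after at most
$\varepsilon b$ steps. Once this is done for every block, a point satisfying $S$
violates at most $\varepsilon b$ constraints in each block.
\end{proof}

\begin{theorem}\label{th:det}
For every $p=r/s>1$, problem \eqref{eq:F} can be decided deterministically in
$m(r\min\{m,n\})^{O(n)}$ operations over $\tau r^{O(n)}$-bit numbers. In particular,
\eqref{eq:target} holds.
\end{theorem}

\begin{proof}
For $m\le n$, run $\Solve$ with arbitrary choices in step 2. For $m>n$, apply the
following procedure to $I=M$. Like $\Solve(I,\emptyset)$, it either halts with
``infeasible'' or returns $B$ with $u_B=u(I,\emptyset)$.

If $|I|<b/\varepsilon$, run $\Solve(I,\emptyset)$ with arbitrary choices, at cost
$(rn)^{O(n)}$. Otherwise take $S$ from Lemma~\ref{lem:net}. Apply the procedure
recursively to $S$, obtaining $B$, and use Lemma~\ref{lem:test} to find the constraints
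in $I$ that $u_B$ violates. If there are none, then $u_B=u(I,\emptyset)$, and we return
$B$. If there are some, add them to $S$ and repeat.

Each enlargement of $S$ adds at most $\varepsilon|I|$ indices, among them a new element
of the set $J$ of Lemma~\ref{lem:convex}(b). So there are at most $d+2$ recursive
calls, each on at most $(d+3)\varepsilon|I|\le|I|/(2d+4)$ constraints. The total size of
the subproblems thus at least halves from one level of the recursion to the next.
Since the work per constraint at each level is $(rn)^{O(n)}$, the total is
$m(rn)^{O(n)}$.
\end{proof}

\subsection{Complexity bounds for an even conjugate exponent}\label{sec:dual}

When $q$ is an even integer, as it is for $p=2$, a substitution replaces the $n$
unknowns $x_j$ by $m$ unknowns.

\begin{corollary}\label{cor:dual}
Let $p=\frac r{r-1}$ with $r$ even, and let $k=\min\{m,n\}$. Then \eqref{eq:F} can be
decided deterministically in $(m+n)(rk)^{O(k)}$ operations over
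$(\tau+\log n)r^{O(k)}$-bit numbers.
\end{corollary}

\begin{proof}
For $m\ge n$ this is Theorem~\ref{th:det}, so let $m<n$. In a solution of \eqref{eq:F}
we may replace $x$ by the minimizer of $\sum_j|x_j|^p$ among the vectors with the same
image under $F$. The gradient at this minimizer lies in the row space of $F$. Since
$p-1=1/(r-1)$ and $r-1$ is odd, this means that $x_j=(F^T\lambda)_j^{r-1}$ for some
$\lambda\in\R^m$. Writing $z=t^{r-1}$, we see that \eqref{eq:F} is feasible if and only
if the system
\[
\sum_{j=1}^nF_{ij}(F^T\lambda)_j^{r-1}+G_it^{r-1}\le h_i\quad(i\in M),\qquad
\sum_{j=1}^n(F^T\lambda)_j^r\le t^r,\qquad t\ge0
\]
has a solution $(\lambda,t)\in\R^{m+1}$. Expanding these polynomials takes $nr^{O(m)}$
operations and gives coefficients of $O(r(\tau+\log m)+\log n)$ bits.
Lemma~\ref{lem:decide} then decides the system in $r^{O(m)}$ further operations.
\end{proof}

\begin{remark}\label{rem:read}
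For $m\ge n$ the corollary implies \cite[Theorem~4.3 and Corollary~4.7]{BMM} as stated.
For $m<n$ those two bounds do not involve $n$, because they leave out the cost of
expanding sums of $n$ terms and the $\log n$ bits that such sums add. With the same
convention, the proof above gives them too. If every operation is counted, a factor $n$
is unavoidable: the single constraint $\ip fx\le-1$ is feasible over $\K$ exactly when
$f\ne0$, so all entries of $f$ may have to be read.
\end{remark}

\section{Conclusions}

The complexity bound \eqref{eq:target} follows from Seidel's recursion, an exact
optimality certificate on affine sections of the cone, and Hermite's theorem. The same
argument lowers the exponent $O(n^2)$ to $O(n)$, so the bound that \cite{BMM} obtains
for even integers $p$ holds for every rational $p>1$.

The estimates in \cite{BMM} for the size of solutions and for the discrepancy are of
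independent interest. They are not needed to decide feasibility, and we have not
reproved them. Nor have we treated products of several cones. Property (K2) fails for
such products, so Lemma~\ref{lem:john} would need a different certificate there.

\end{document}
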